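# An Analysis of t-SNE with Constant Exaggeration, and After the Exaggeration Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-SNE algorithm is the usual way to draw high-dimensional clustered data in the plane. Arora, Hu and Kothari (2018) proved that its *early exaggeration* phase visualizes $n$ points forming $k$ spherical, well-separated clusters, provided that $k\ll n^{1/5}$ and the exaggeration factor satisfies $\alpha\gg k^2\sqrt n\log n$. Implementations use $\alpha=4$ or $12$, and then continue with $\alpha=1$.

For the same algorithm, initialization and data, we prove that $\alpha=2$ suffices for $n^{\Omega(1)}$ clusters, that a constant $\alpha$ suffices for $n^{1-\epsilon}$ clusters, and that $\alpha=O(\log n)$ suffices for $\Omega(n)$ clusters. The first two results also need less separation.

For a bounded number of clusters, we then follow t-SNE through the whole of its run. After the exaggeration is switched off, every iterate is a full visualization: the clusters keep bounded diameters and move to distance $\Omega(n)$ from each other. From a smaller initialization, the same holds with no exaggeration at all.

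## 1 Introduction

Scientists often look for groups in a dataset by inspecting a 2-dimensional picture of it, and very often the picture is made by t-SNE (van der Maaten and Hinton, 2008). The algorithm runs gradient descent on a non-convex objective from a random start. Its gradient consists of an attraction between similar points and a repulsion between all points. During an initial phase, the attraction is multiplied by an *exaggeration factor* $\alpha$. The original paper takes $\alpha=4$, and van der Maaten (2014) takes $\alpha=12$.

Arora, Hu and Kothari (2018), henceforth AHK, gave the first proof that this procedure separates clusters. They take $\alpha$ so large that the repulsion can be treated as a small error. Their result therefore does not cover constant $\alpha$, or the phase with $\alpha=1$ that produces the final picture. Li and Mossel (2026) recently drew attention to both gaps. This paper addresses both within the AHK framework.

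**Formalizing Visualization.** The input is $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, with an unknown partition of $[n]$ into clusters $\mathcal C_1,\dots,\mathcal C_k$, where $k\ge2$. We use the strongest notion of success defined by AHK.

**Definition 1.1** (Full visualization). *Points $y_1,\dots,y_n\in\mathbb R^2$ form a full visualization of $\mathcal X$ if $\|y_i-y_{i'}\|\le\frac12\|y_i-y_j\|$ whenever $i,i'$ lie in one cluster and $j$ lies in another.*

### 1.1 Our Results

Our condition on the data is that of AHK, with the amount of separation made a parameter.

**Definition 1.2** (Clustered data). *Let $\gamma,\Lambda>0$. The dataset $\mathcal X$ is $(\gamma,\Lambda)$-clustered if there are $b_1,\dots,b_k>0$ with the following properties for all $\ell$ and all $i\in\mathcal C_\ell$.*

1. ***Spherical:*** *Every $j\in\mathcal C_\ell\setminus\{i\}$ has $\|x_i-x_j\|^2\ge b_\ell/(1+\gamma)$, and at least $0.51|\mathcal C_\ell|$ of these $j$ have $\|x_i-x_j\|^2\le b_\ell$.*
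2. ***Separated:*** *Every $j\notin\mathcal C_\ell$ has $\|x_i-x_j\|^2\ge(1+\gamma\Lambda)b_\ell$.*

AHK assume $\Lambda=\log n$ and $|\mathcal C_\ell|\ge0.1n/k$. Their main theorem gives a full visualization when $k\ll n^{1/5}$ and $k^2\sqrt n\log n\ll\alpha\ll n$. We improve both restrictions.

**Theorem 1.3** (Informal, see Theorem 3.1). *On data satisfying the AHK assumptions, t-SNE with a suitable step size finds a full visualization in $O(\log n)$ iterations, with probability at least $0.99$, in each of these cases:*

- *$k\le n^{1/C}$ and $\alpha\ge2$;*
- *$k\le n^{1-\epsilon}$ and $\alpha\ge C/\epsilon$;*
- *$k\le n/C$ and $\alpha\ge C\log n$.*

*Here $C$ is an absolute constant. In the first two cases, $\Lambda=\log(10k\log n)$ is enough.*

The last case reaches the largest possible number of clusters, up to a constant factor. Our second result covers the rest of the run.

**Theorem 1.4** (Informal, see Theorem 4.1). *Fix $k$ and $\alpha\ge2$, and take data satisfying the AHK assumptions. With a suitable step size, run t-SNE with exaggeration $\alpha$ for $\Theta(\log n)$ iterations and without exaggeration afterwards. With high probability, every later iterate is a full visualization. At iteration $t$, the clusters have diameter $O(1)$ and lie at distance $\Omega(\min\{t^{1/4},n\})$ from each other.*

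Both theorems use the AHK initialization, which is uniform on $[-0.01,0.01]^2$. If the initialization is uniform on $[-1/n,1/n]^2$, then "$\alpha\ge2$" can be replaced by "$\alpha\ge1$". In that case plain gradient descent on the t-SNE objective succeeds.

**Proof Technique.** AHK show that the cluster centroids move by less than their initial distances, which are about $n^{-1/2}$ for bounded $k$. For constant $\alpha$, the centroids move much farther than this. We instead compare *two runs* of the algorithm. We show that the final difference between two centroids is an expanding function of a 2-dimensional part of the random initialization, so it is unlikely to be small. The comparison requires the embedding to stay near the origin. We obtain this from concentration of measure and the fact that the update is an odd function.

In Theorem 1.4 the embedding leaves the neighborhood of the origin, and the clusters may expand again. There we combine an energy estimate with two potential functions. One drives the centroids apart, and the other bounds the radius of each cluster.

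**Application to Mixture Models.** AHK verify their condition for mixtures of well-separated log-concave distributions, so our theorems apply to those mixtures. Corollary 3.2 gives the resulting parameters for spherical Gaussians.

### 1.2 Related Work

Linderman and Steinerberger (2019) proved that clusters shrink during early exaggeration. Lemma 3.5 is their contraction argument, as adapted by AHK, with the repulsion handled through its Lipschitz constant. Lemma 2.1 is the affinity computation of AHK with explicit constants.

After AHK, the closest work is that of Cai and Ma (2022). They allow a much wider range of parameters and prove that early exaggeration is asymptotically a power iteration. For the affinities considered here, that theorem requires $\alpha\to\infty$. Its error is $o(1)$ relative to the norm of the initialization, whereas the centroids carry only about a $\sqrt{k/n}$ fraction of that norm. Cai and Ma also identify intercluster repulsion and expansion in a transient phase following the exaggeration. To our knowledge, Theorem 4.1 is the first visualization guarantee that holds at all later times.

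Jeong and Wu (2024) and Weinkove (2024) study the boundedness and growth of the whole embedding under gradient flow. The rate $t^{1/4}$ appears in Weinkove's diameter bounds. Auffinger and Fletcher (2023) prove compact support for large-sample equilibria, and Li and Mossel (2026) confine certain global minimizers by examining the forces on an extreme point. Lemmas 4.2 and 4.3 are in a similar spirit, but apply along the whole trajectory. For limitations of t-SNE, see also Bergam, Snoeck and Verma (2026) and Haridas and Murray (2026).

## 2 Preliminaries and Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector, the Frobenius norm of an embedding, or the operator norm of a Jacobian. The positive constants $c,C$ may change from line to line. We always take $n$ sufficiently large.

Write $n_\ell=|\mathcal C_\ell|$. Let $m\ge1$ be a lower bound on all the $n_\ell$, and put $K=n/m\ge k$. The AHK size assumption corresponds to $K=10k$.

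For an embedding $Y=(y_1,\dots,y_n)\in\mathbb R^{n\times2}$, let $\mu_\ell$ be the centroid of cluster $\ell$. Let $\Delta$ be the largest cluster diameter, and let $\delta=\min_{\ell\ne\ell'}\|\mu_\ell-\mu_{\ell'}\|$. Points of different clusters are at distance at least $\delta-2\Delta$. Hence **$Y$ is a full visualization whenever $\delta>4\Delta$.**

**The t-SNE Algorithm.** With the AHK bandwidths $\tau_i^2=\frac\gamma4\min_{j\ne i}\|x_i-x_j\|^2$, define, for $i\neq j$,
$$p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\tau_i^2)}{\sum_{l\ne i}\exp(-\|x_i-x_l\|^2/2\tau_i^2)},\qquad p_{ij}=\frac{p_{i|j}+p_{j|i}}{2n},$$
and set $p_{ii}=0$. Let $w(u)=(1+\|u\|^2)^{-1}$, $w_{ij}=w(y_i-y_j)$ and $Z=\sum_{i\ne j}w_{ij}$. The points $y_i^{(0)}$ are independent and uniform on $[-\rho,\rho]^2$. An iteration with exaggeration $\alpha$ and step size $h$ is
$$y_i^+=y_i+h\sum_{j\ne i}\Big(\alpha p_{ij}-\frac{w_{ij}}Z\Big)w_{ij}(y_j-y_i).\tag{1}$$
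For $\rho=0.01$ this is Algorithm 1 of AHK. A superscript $+$ always denotes the value after one iteration. We write $Y^{(t)},\Delta_t,\delta_t$ for the values after $t$ iterations.

**Rescaling.** Put
$$\eta=\frac h{n-1},\quad \lambda_t=(1+\eta)^t,\quad P_{ij}=(n-1)p_{ij},\quad z=\frac Z{n(n-1)}\le1,\quad\theta=2Ke^{-2\Lambda}.$$
Throughout, $\alpha\ge1$ and $1\le h\le n/(200\alpha)$, so $1/n\le\eta\le\eta\alpha\le0.006$. We also assume $\theta\le0.001$, which holds in all our theorems.

Let $a(u)=w(u)u$ and $g(u)=w(u)^2u$. Then (1) reads
$$Y^+=F(Y):=Y+\eta\alpha\,\mathsf{Att}(Y)+\eta\,\mathsf{Rep}(Y),$$
$$\mathsf{Att}(Y)_i=\sum_jP_{ij}\,a(y_j-y_i),\qquad \mathsf{Rep}(Y)_i=\frac1{nz}\sum_jg(y_i-y_j).$$

The Jacobians $Da$ and $Dg$ are symmetric. The eigenvalues of $Da$ are $w$ and $w^2(1-\|u\|^2)$. Those of $Dg$ are $w^2$ and $w^3(1-3\|u\|^2)$. Thus $a$ and $g$ are 1-Lipschitz, and
$$\|a(u)\|\le\min\{1,\|u\|^{-1}\},\qquad\|g(u)\|\le\min\{1,\|u\|^{-3}\},\qquad\|Dg(u)\|\le3\|u\|^{-4}.\tag{2}$$

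The data enter our proofs only through the next lemma, proved in Appendix A.1.

**Lemma 2.1** (Affinities). *For $(\gamma,\Lambda)$-clustered data and $i\in\mathcal C_\ell$:*

(i) *$P_{ij}\le15/n_\ell$ for $j\in\mathcal C_\ell$, and $P_{ij}\le\theta/n$ for $j\notin\mathcal C_\ell$;*

(ii) *there is a set $\mathcal N_i\subseteq\mathcal C_\ell\setminus\{i\}$ of size at least $0.51n_\ell$ on which $P_{ij}\ge1/(8n_\ell)$;*

(iii) *$\deg_i:=\sum_jP_{ij}$ lies in $[0.53,8]$.*

For distinct $i,j\in\mathcal C_\ell$, let $W_{ij}=\eta\alpha P_{ij}w_{ij}$, and choose $W_{ii}$ so that the rows of $W$ sum to 1. By (iii), $W$ is a stochastic matrix. For $i\in\mathcal C_\ell$ we have
$$y_i^+=\sum_{j\in\mathcal C_\ell}W_{ij}y_j+\eta\alpha\sum_{j\notin\mathcal C_\ell}P_{ij}\,a(y_j-y_i)+\eta\,\mathsf{Rep}(Y)_i.\tag{3}$$
Since $g$ is 1-Lipschitz, we also have
$$\|\mathsf{Rep}(Y)_i-\mathsf{Rep}(Y)_{i'}\|\le\|y_i-y_{i'}\|/z.\tag{4}$$

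## 3 Full Visualization with Small Exaggeration

This section proves the formal version of Theorem 1.3. All its constants are absolute.

**Theorem 3.1.** *There is a constant $C_0$ such that the following holds. Let $\mathcal X$ be $(\gamma,\Lambda)$-clustered, with $n\ge C_0$ and all clusters of size at least $m=n/K$. Let $1\le h\le n/(200\alpha)$. Assume one of the following:*

(a) *$\rho=0.01$, $\;m\ge\log^2n$, $\;\Lambda\ge\log(K\log n)$, and $\alpha\ge\max\{2,\,C_0\log K/\log m\}$;*

(b) *$\rho=1/n$, $\;m\ge\log^2n$, $\;\Lambda\ge\log(K\log n)$, and $\alpha\ge\max\{1,\,C_0\log K/\log m\}$;*

(c) *$\rho=0.01$, $\;m\ge C_0$, $\;\Lambda\ge\log n$, and $\alpha\ge C_0\log n$.*

*Then there is $T=\Theta\big(\frac{n\log n}{\alpha h}\big)$, depending only on the case and on $n,m,\alpha,h$, such that $Y^{(T)}$ is a full visualization with probability at least $0.99$. The failure probability is $O(1/\log n)$ in (a) and (b), and $O(1/m^2)$ in (c).*

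**Remark.** Case (c) with $h=1$ contains Theorem 3.1 of AHK. Taking $h=n/(200\alpha)$ gives $T=\Theta(\log n)$.

**Corollary 3.2.** *Fix $\epsilon>0$. Draw $n$ points from an equal-weight mixture of $k\le n^{1-\epsilon}$ Gaussians with identity covariance in dimension $d\ge C\log n$. Suppose the means are at pairwise distance at least $C(d\log n)^{1/4}\sqrt{\log(k\log n)}$. Let $\alpha\ge C/\epsilon$, or just $\alpha\ge2$ if $k\le n^{1/C}$. Then, for a suitable $\gamma=\Theta(\sqrt{\log n/d})$ and with $\rho,h,T$ as in Theorem 3.1(a), t-SNE outputs a full visualization with probability $1-o(1)$.*

The corollary is proved in Appendix A.4. The theorem follows from three lemmas about runs that stay in small boxes. Write $\mathcal B(r)=[-r,r]^{n\times2}$.

**Definition 3.3** (Envelope). *An envelope is a sequence $r_0,\dots,r_T\in(0,0.011]$ with $\eta\sum_{t<T}r_t^2\le1/720$. A run is confined to it if $Y^{(t)}\in\mathcal B(r_t)$ for all $t\le T$.*

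**Lemma 3.4** (Confinement). *Let $m\ge\log^2n$. Assume either $\rho=0.01$ and $\alpha\ge2$, or $\rho=1/n$ and $\alpha\ge1$. Put*
$$\sigma=100\sqrt{\frac{\log n}m},\qquad L=\log\frac1\sigma,\qquad t_0=\Big\lceil\frac L{0.52\eta\alpha}\Big\rceil,\qquad r_t=\rho\lambda_t\big(e^{-0.52\eta\alpha t}+\sigma\big).$$
*Let $T_*$ be the largest $t$ with $\rho\sigma\lambda_t\le10^{-3}$. Then*
$$\eta T_*\le1.6\log n,\qquad \eta(T_*-t_0)\ge\frac{\log m}{150},\qquad r_t\le2\rho\sigma\lambda_t\ \text{ for }t\ge t_0.\tag{5}$$
*Moreover, $r_0,\dots,r_{T_*}$ is an envelope, and the run is confined to it with probability at least $1-1/n$.*

**Lemma 3.5** (Relative shrinkage of clusters). *For a run confined to an envelope $r_0,\dots,r_T$, and any $s\le T$,*
$$\frac{\Delta_T}{\lambda_T}\le C\big(e^{-\eta\alpha(T-s)/500}+\theta\big)\max_{s\le t\le T}\frac{r_t}{\lambda_t}.$$

**Lemma 3.6** (Separation of centroids). *Fix an envelope $r_0,\dots,r_T$, and suppose $\theta\eta\alpha T\le0.01$. For every $\varepsilon>0$,*
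$$\Pr\big[\text{the run is confined and }\delta_T\le\varepsilon\rho\lambda_T\big]\le\min\big\{128kn\varepsilon^2+2ke^{-m/7},\ 3n^2\varepsilon^2\big\}.$$

*Proof of Theorem 3.1.* We may decrease $\Lambda$ to its stated lower bound.

*Cases (a) and (b).* Here $\theta=2/(K\log^2n)$. In the notation of Lemma 3.4, take
$$T=t_0+\Big\lceil\frac{500\log(K\log n)}{\eta\alpha}\Big\rceil.$$
By (5), $T\le T_*$ provided that $501\log(K\log n)\le\alpha\log m/150$. If $K\ge\log n$, this follows from $\alpha\ge C_0\log K/\log m$. If $K<\log n$, the left side is $O(\log\log n)$ and the right side is $\Omega(\log n)$.

Since $L=\Theta(\log m)$, we have $\eta\alpha T=\Theta(\log n)$. This gives the stated order of $T$, and also $\theta\eta\alpha T=o(1)$.

For a confined run, Lemma 3.5 with $s=t_0$ gives $4\Delta_T\le\varepsilon\rho\lambda_T$, where $\varepsilon=C\sigma/(K\log n)$. As $k\le K$, we have $kn\varepsilon^2=O(1/\log n)$. Lemmas 3.4 and 3.6 now give $\delta_T>4\Delta_T$ with probability $1-O(1/\log n)$.

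*Case (c).* Here $\theta=2/(nm)$. Take $T=\lceil1000\log n/(\eta\alpha)\rceil$. Then $\eta T\le0.03$ and $\theta\eta\alpha T=o(1)$.

The map $Y\mapsto Y+\eta\alpha\mathsf{Att}(Y)$ replaces each point by a convex combination of the points. On $\mathcal B(r)$ with $r\le0.011$, each coordinate of $\mathsf{Rep}(Y)$ has absolute value at most $2r/z\le3r$. Thus $F$ maps $\mathcal B(r)$ into $\mathcal B((1+3\eta)r)$. Since $0.01e^{0.09}<0.011$, every run is confined to the constant envelope $r_t=0.011$.

Lemma 3.5 with $s=0$ gives $4\Delta_T\le\varepsilon\rho\lambda_T$ with $\varepsilon=C/(nm)$. By Lemma 3.6, the failure probability is at most $3n^2\varepsilon^2=O(1/m^2)$. ∎

Lemma 3.5 is proved in Appendix A.3. We now prove the other two lemmas.

### 3.1 Proof of Lemma 3.6

Let $H$ be the centering map, $(HY)_i=y_i-\frac1n\sum_jy_j$. It is the linear part of the repulsion. The following estimate is proved in Appendix A.2.

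**Lemma 3.7.** *Let $r\le0.011$. On $\mathcal B(r)$, the map $\mathsf{Rep}-H$ is $72r^2$-Lipschitz, and $F$ is $(1+\eta)(1+72\eta r^2)$-Lipschitz. The part of $\mathsf{Att}$ coming from pairs in different clusters is $\theta$-Lipschitz.*

Fix two clusters with $n_\ell\le n_{\ell'}$, and consider the linear map $\psi(Y)=\mu_\ell-\mu_{\ell'}$. We first show that $\psi(Y^{(T)})$ responds almost linearly to a change in the initialization.

**Lemma 3.8.** *In the setting of Lemma 3.6, let $\xi^{(t)}$ be the difference of two confined runs. Then*
$$\big\|\lambda_T^{-1}\psi(\xi^{(T)})-\psi(\xi^{(0)})\big\|\le0.2\,\|\xi^{(0)}\|/\sqrt{n_\ell}.$$

*Proof.* Lemma 3.7 and the definition of an envelope give $\|\xi^{(t)}\|\le e^{0.1}\lambda_t\|\xi^{(0)}\|$.

The map $\psi$ has norm at most $\sqrt{2/n_\ell}$ and satisfies $\psi H=\psi$. It annihilates the attraction within clusters, because $P$ is symmetric and $a$ is odd. Therefore
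$$\big\|\psi(\xi^{(t+1)})-(1+\eta)\psi(\xi^{(t)})\big\|\le\sqrt{2/n_\ell}\;\eta(72r_t^2+\alpha\theta)\|\xi^{(t)}\|.$$
Divide by $\lambda_{t+1}$ and sum over $t<T$. The resulting constant is at most $\sqrt2\,e^{0.1}(0.1+0.01)<0.2$. ∎

*Proof of Lemma 3.6.* We prove the two bounds by conditioning in two different ways.

*First bound.* Write $Y^{(0)}=\rho\varphi(\zeta)$ entrywise, where $\zeta\in\mathbb R^{n\times2}$ is standard Gaussian and
$$\varphi(x)=\sqrt{2/\pi}\int_0^xe^{-s^2/2}\,ds.$$
The function $\varphi$ is odd and $0.8$-Lipschitz, and it maps a standard Gaussian to the uniform distribution on $[-1,1]$.

Call $\zeta$ *regular* if, in each cluster and each of the two coordinates, its entries have mean square at most 2. Regular $\zeta$ form a convex set. The Chernoff bound $\Pr[\chi_N^2\ge2N]\le(2/e)^{N/2}$ shows that $\zeta$ is irregular with probability at most $2ke^{-m/7}$. For regular $\zeta$, Jensen's inequality shows that the mean of $\varphi'$ over a cluster, in either coordinate, is at least $\sqrt{2/\pi}/e>0.29$.

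For $i\in\mathcal C_\ell$, write $\zeta_i=\zeta_i^\perp+v/\sqrt{n_\ell}$, where $v=n_\ell^{-1/2}\sum_{i\in\mathcal C_\ell}\zeta_i$. Condition on the $\zeta_i^\perp$ and on all other clusters. Then $v$ is still a standard Gaussian in $\mathbb R^2$. Call $v$ *bad* if $\zeta$ is regular, the run is confined, and $\|\psi(Y^{(T)})\|\le\varepsilon\rho\lambda_T$.

Take two bad values $v,\tilde v$, and let $\xi^{(t)}$ be the difference of their runs. The segment between them consists of regular points. Integrating along it gives
$$\|\psi(\xi^{(0)})\|\ge0.29\rho\|v-\tilde v\|/\sqrt{n_\ell},\qquad\|\xi^{(0)}\|\le0.8\rho\|v-\tilde v\|.$$
By Lemma 3.8,
$$2\varepsilon\rho\ge\lambda_T^{-1}\|\psi(\xi^{(T)})\|\ge0.13\rho\|v-\tilde v\|/\sqrt{n_\ell}.$$
So the bad values lie in a disk of radius $16\varepsilon\sqrt{n_\ell}$, whose Gaussian measure is at most $128\varepsilon^2n_\ell$. The first bound follows from $\sum_{\ell<\ell'}\min\{n_\ell,n_{\ell'}\}\le kn$.

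*Second bound.* Fix $i_0\in\mathcal C_\ell$. Parametrize the initial points of $\mathcal C_\ell$ by $v=y_{i_0}^{(0)}$ and the offsets $y_i^{(0)}-v$. Fix the offsets and all other clusters. Now call $v$ bad if the run is confined and $\|\psi(Y^{(T)})\|\le\varepsilon\rho\lambda_T$.

For two bad values, $\psi(\xi^{(0)})=v-\tilde v$ and $\|\xi^{(0)}\|=\sqrt{n_\ell}\|v-\tilde v\|$. Lemma 3.8 gives $0.8\|v-\tilde v\|\le2\varepsilon\rho$. Hence the bad set has area at most $20\varepsilon^2\rho^2$.

In each coordinate, the possible offsets have volume $n_\ell(2\rho)^{n_\ell-1}$. To see this, choose which point is smallest and place each other point within $2\rho$ above it. By Fubini's theorem, the probability of a bad initialization is at most
$$\frac{20\varepsilon^2\rho^2\cdot n_\ell^2(2\rho)^{2n_\ell-2}}{(2\rho)^{2n_\ell}}=5\varepsilon^2n_\ell^2\le5\varepsilon^2n_\ell n_{\ell'}.$$
Summing over pairs of clusters gives at most $3n^2\varepsilon^2$. ∎

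### 3.2 Proof of Lemma 3.4

We use Gaussian concentration in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). If $f$ is $b$-Lipschitz and $\zeta$ is a standard Gaussian vector, then $\Pr[|f(\zeta)-\mathbb Ef(\zeta)|>bu]\le2e^{-u^2/2}$ for all $u>0$.

*The bounds in (5).* For large $n$, we have $\frac15\log m\le L\le\frac12\log n$. Thus $\lambda_{T_*}\le1/(\rho\sigma)\le n^{3/2}$, which gives $\eta T_*\le1.6\log n$. The maximality of $T_*$ gives $\eta(T_*+1)\ge L+\log(10^{-3}/\rho)$. Consequently:

- If $\rho=0.01$ and $\alpha\ge2$, then $\eta T_*\ge L-3$ and $\eta t_0\le0.962L+1$.
- If $\rho=1/n$ and $\alpha\ge1$, then $\eta T_*\ge3L-7$ and $\eta t_0\le1.93L+1$.

In both cases $\eta(T_*-t_0)\ge L/30\ge\log m/150$. The last bound in (5) follows from the definition of $t_0$.

*The envelope property.* The term $\rho\sigma\lambda_t$ of $r_t$ is at most $10^{-3}$, and $\eta\sum_{t<T_*}(\rho\sigma\lambda_t)^2\le10^{-6}/2$.

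In the first case, the other term is at most $0.01e^{-0.04\eta t}$. So $r_t\le0.011$, and
$$\Big(\eta\sum_{t<T_*}r_t^2\Big)^{1/2}\le0.01\sqrt{12.6}+0.001<720^{-1/2}.$$
In the second case, the other term is at most $\rho\lambda_t^{0.48}\le n^{-0.28}$. Both requirements then follow from $\eta T_*=O(\log n)$.

*Confinement.* Define a truncated run by $U^{(0)}=Y^{(0)}=\rho\varphi(\zeta)$ and $U^{(t+1)}=\Pi_{t+1}F(U^{(t)})$, where $\Pi_t$ is the projection onto $\mathcal B(r_t)$. The projections are odd and 1-Lipschitz, and $F$ is odd. Thus $U^{(t)}$ is an odd function of $\zeta$, and has mean zero. By Lemma 3.7, its Lipschitz constant is at most $0.8e^{0.1}\rho\lambda_t\le\rho\lambda_t$.

Let $u\in\mathbb R^n$ be either column of $U^{(t)}$, and let $\bar u$ be its mean entry. By Lemma 2.1, each row of $P$ has norm at most $\sqrt{120/m}$. Apply Gaussian concentration, at level $\sqrt{8\log n}$, to $\bar u$ and to each $(Pu)_i$. There are at most $2n\log n$ times $t<T_*$. So, with probability at least $1-1/n$,
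$$|(Pu)_i|+|\bar u|\le34\rho\lambda_t\sqrt{\log n/m}\le0.52\rho\sigma\lambda_t\tag{6}$$
for all $i$, both columns, and all $t<T_*$.

We show that under (6) the projections never change anything. Put $r=r_t$. On $\mathcal B(r)$ we have $1-w_{ij}\le8r^2$ and $|w_{ij}^2/z-1|\le16r^2$. Before projection, the new coordinate is therefore
$$u_i^+=(1+\eta-\eta\alpha\deg_i)u_i+\eta\alpha(Pu)_i-\eta\bar u+\mathrm{err}_i,\qquad|\mathrm{err}_i|\le\eta\alpha(16\deg_i+32)r^3.$$
The coefficient of $u_i$ is positive, and $\deg_i(1-16r^2)-32r^2\ge0.525\ge0.52(1+\eta)$. It follows that
$$|u_i^+|\le(1+\eta)(1-0.52\eta\alpha)r_t+0.52\eta\alpha\rho\sigma\lambda_t\le r_{t+1}.$$
Hence $U^{(t)}=Y^{(t)}$ for all $t\le T_*$, and the run is confined. ∎

## 4 Full Visualization after Early Exaggeration

We now let the exaggeration depend on time, using $\alpha_t$ in the step from $Y^{(t)}$ to $Y^{(t+1)}$. The standard schedule drops from $\alpha$ to 1 in a single step.

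**Theorem 4.1.** *Fix $K$ and $\alpha$. Assume either $\rho=0.01$ and $\alpha\ge2$, or $\rho=1/n$ and $\alpha\ge1$. There are $c,C>0$, depending only on $K$ and $\alpha$, such that the following holds.*

*Let $\mathcal X$ be $(\gamma,\log n)$-clustered, with $n$ sufficiently large and all clusters of size at least $n/K$. Let $1\le h\le cn$ and $T_0=\lceil2(n/h)\log n\rceil$. Let $\alpha_t\ge1$ be any nonincreasing schedule with $\alpha_t=\alpha$ for $t<T_0$. Then, with probability at least $1-C/\log n$,*
$$\Delta_t\le C\quad\text{and}\quad\delta_t\ge c\min\big\{(ht/n)^{1/4},\,n\big\}\qquad\text{for all }t\ge T_0.$$
*In particular, every $Y^{(t)}$ with $t\ge T_0$ is a full visualization.*

In this section and in Appendix B, constants may depend on $K$ and $\alpha$, and $\eta$ is below a small such constant. Here $\theta=2K/n^2$. The four lemmas below are deterministic, and are proved in Appendix B.

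**Lemma 4.2** (Energy bound). *There is a constant $z_0>0$ such that, at every iteration, $z\ge z_0$ and*
$$\frac1{n_\ell^2}\sum_{i,j\in\mathcal C_\ell}\log(1+\|y_i-y_j\|^2)\le C\qquad\text{for all }\ell.$$

**Lemma 4.3** (Distant clusters stay bounded). *There are constants $B\ge1$ and $D_1\ge4B$ with the following property. If $\Delta_{T_1}\le1$, $t\ge T_1$, and $\delta_s\ge D_1$ for all $T_1\le s<t$, then $\Delta_t\le B$.*

To follow the centroids, put $\nu_\ell=n_\ell/n\ge1/K$ and define
$$G(y)=\sum_\ell\nu_\ell\,g(y-\mu_\ell),\qquad\Phi=\sum_{\ell<\ell'}\nu_\ell\nu_{\ell'}w(\mu_\ell-\mu_{\ell'}),\qquad\Gamma=\max_{\ell\ne\ell'}\|g(\mu_\ell-\mu_{\ell'})\|.$$
The potential $\Phi$ measures separation:
$$\frac1{K^2(1+\delta^2)}\le\Phi\le\frac1{1+\delta^2}.\tag{7}$$

**Lemma 4.4** (Motion of centroids). *We have $\mu_\ell^+=\mu_\ell+\frac\eta z(G(\mu_\ell)+e_\ell)$, where $\bar e:=\max_\ell\|e_\ell\|\le2\Delta+\alpha\theta$. If $\delta\ge4\Delta$ and $\delta>0$, then also $\bar e\le C(\Delta\delta^{-4}+\theta\delta^{-1})$. In all cases,*
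$$\Phi^+\le\Phi-c\eta\Gamma^2+C\eta\bar e^2.\tag{8}$$

**Lemma 4.5** (Escape from the origin). *Fix $c_1\in(0,1)$ and a sufficiently large constant $D$. Suppose that $\Delta_s\le n^{-c_1}$ and $\delta_s\ge\log^{-2}n$. Then there is $T_1\ge s$ with $\eta(T_1-s)=O(\log\log n)$, $\Delta_{T_1}\le1$ and $\delta_{T_1}>D$.*

*Proof of Theorem 4.1.* Take $T_*$ and $\sigma=O(\sqrt{\log n/n})$ from Lemma 3.4. By (5), $T_*<T_0$, so the exaggeration is constant up to time $T_*$.

For a confined run, Lemma 3.5 and (5) give $\Delta_{T_*}\le n^{-c_1}$ for a constant $c_1\in(0,1)$. Next apply Lemma 3.6 with $\varepsilon\rho\lambda_{T_*}=\log^{-2}n$. Then $\varepsilon=O(\sigma/\log^2n)$, and so $kn\varepsilon^2=O(\log^{-3}n)$. Thus the hypotheses of Lemma 4.5 hold at $s=T_*$ with probability $1-O(1/\log n)$. The rest of the argument is deterministic.

Suppose that, at some iteration, $\Delta\le B$ and $\delta\ge D_2$, where $D_2\ge D_1$ is a large constant. Then $\Gamma\ge1/(4\delta^3)$ and $\bar e^2\le C(B^2\delta^{-8}+\theta^2\delta^{-2})$. For $D_2$ large enough, (7) and (8) give
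$$\Phi^+\le\Phi-c\eta\Phi^3+C\eta\theta^2\Phi.$$
For a suitable constant $C'$, there are two cases. If $\Phi\ge C'\theta$, then $\Phi^+\le\Phi-\frac c2\eta\Phi^3$. Otherwise $\Phi^+\le2C'\theta$. In either case, after decreasing $c$,
$$(\Phi^+)^{-2}\ge\min\{\Phi^{-2}+c\eta,\ c\theta^{-2}\}.\tag{9}$$

Apply Lemma 4.5 with $D\ge2KD_2$. We claim that, for all $t\ge T_1$,
$$\Phi_t^{-2}\ge\min\{D^4+c\eta(t-T_1),\ c\theta^{-2}\}.\tag{10}$$
This holds at $T_1$ by (7). Suppose it holds from $T_1$ to $t$. Then (7) gives $\delta\ge D_2$ at all these times, and Lemma 4.3 gives $\Delta_t\le B$. Now (9) gives (10) at time $t+1$.

So (10) and $\Delta_t\le B$ hold for all $t\ge T_1$. Finally, $\eta T_1\le1.7\log n$ and $\eta T_0\ge2\log n$, so $t-T_1\ge0.15t$ for $t\ge T_0$. The bound on $\delta_t$ follows from (7), (10) and $\theta=2K/n^2$. It is at least $c(\log n)^{1/4}$, which exceeds $4B$ for large $n$. ∎

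## 5 Conclusion

On spherical, well-separated data, t-SNE needs only a constant exaggeration to visualize $n^{1-\epsilon}$ clusters, and a logarithmic one to visualize a linear number. For a bounded number of clusters, the visualization survives the removal of the exaggeration permanently.

Our results are asymptotic, and the constants are large. Like AHK, we use no momentum, and our bandwidths correspond to a perplexity comparable to the cluster size. We leave open whether Theorem 4.1 holds for polynomially many clusters, and whether $\alpha=1$ suffices when $\rho=0.01$.

# Appendix

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

For $i\in\mathcal C_\ell$, let $\mathcal N_i=\{j\in\mathcal C_\ell\setminus\{i\}:\|x_i-x_j\|^2\le b_\ell\}$. Note that $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$. Definition 1.2 gives
$$\frac{\gamma b_\ell}{2(1+\gamma)}\le2\tau_i^2\le\frac{\gamma b_\ell}2.$$
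Let $f_i$ be $\exp(-b_\ell/2\tau_i^2)$ divided by the denominator of $p_{j|i}$. Then $p_{j|i}\ge f_i$ on $\mathcal N_i$, $\;p_{j|i}\le e^2f_i$ on $\mathcal C_\ell\setminus\{i\}$, and $p_{j|i}\le e^{-2\Lambda}f_i$ outside $\mathcal C_\ell$.

Since $\sum_jp_{j|i}=1$, we get $f_i\le1/(0.51n_\ell)$. Hence $p_{j|i}\le14.5/n_\ell$ inside the cluster and $p_{j|i}\le\theta/n$ outside it. The same normalization then gives $f_i\ge(1-\theta)/(e^2n_\ell)$.

Parts (i) and (ii) follow from $P_{ij}=(1-\frac1n)(p_{j|i}+p_{i|j})/2$. For (iii), we have $\deg_i=(1-\frac1n)(1+\sum_jp_{i|j})/2$, and the sum lies between $0.51(1-\theta)/e^2>0.068$ and $14.5+\theta$. ∎

### A.2 Proof of Lemma 3.7

Let $S_{ij}=S_{ji}$ be symmetric $2\times2$ matrices. The operator $\xi\mapsto\big(\sum_jS_{ij}(\xi_i-\xi_j)\big)_i$ is symmetric, with quadratic form
$$\tfrac12\sum_{i,j}(\xi_i-\xi_j)^\top S_{ij}(\xi_i-\xi_j).$$
Since $\sum_{i,j}\|\xi_i-\xi_j\|^2\le2n\|\xi\|^2$, its norm is at most $n\max\|S_{ij}\|$.

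The derivative of $-\mathsf{Att}$ has this form, with $S_{ij}=P_{ij}Da(y_i-y_j)$. Restricting to pairs in different clusters proves the last claim of the lemma. On $\mathcal B(r)$ we have $0\preceq Da\preceq I$, so the full quadratic form lies between $0$ and $2\max_i\deg_i\|\xi\|^2\le16\|\xi\|^2$. Hence $Y\mapsto Y+\eta\alpha\mathsf{Att}(Y)$ is 1-Lipschitz there.

For the repulsion, let $b=\sqrt8\,r$, which bounds all pairwise distances. The derivative of $\mathsf{Rep}-H$ in direction $\xi$ has $i$-th component
$$\frac1n\sum_j\Big(\frac{Dg(y_i-y_j)}z-I\Big)(\xi_i-\xi_j)-\frac{Dz[\xi]}z\,\mathsf{Rep}(Y)_i.$$
The eigenvalues of $Dg$ lie in $[1-6b^2,1]$, and $1\le1/z\le1+b^2$. So the first term has norm at most $6b^2\|\xi\|$.

Since $\|\nabla w\|\le2b$, Cauchy–Schwarz gives $|Dz[\xi]|\le2b\sqrt{2/(n-1)}\,\|\xi\|$. Also $\|\mathsf{Rep}(Y)\|\le\sqrt n\,b/z$. So the second term has norm at most $3b^2\|\xi\|$.

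The total is $9b^2=72r^2$. As $\|H\|=1$, the map $F$ is $(1+\eta+72\eta r^2)$-Lipschitz. ∎

### A.3 Proof of Lemma 3.5

Let $i,i'\in\mathcal C_\ell$. Then $|\mathcal N_i\cap\mathcal N_{i'}|\ge0.02n_\ell$. In a confined run, all $w_{ij}\ge0.999$. Therefore $\sum_j\min\{W_{ij},W_{i'j}\}\ge\eta\alpha/450$.

Cancelling this common mass shows that $\sum_jW_{ij}y_j$ and $\sum_jW_{i'j}y_j$ are within $(1-\eta\alpha/450)\Delta_t$ of each other. The middle term of (3) has norm at most $3\eta\alpha\theta r_t$. Using (4), we get
$$\Delta_{t+1}\le\big(1-\eta\alpha/450+\eta(1+8r_t^2)\big)\Delta_t+6\eta\alpha\theta r_t.$$
Consequently,
$$\frac{\Delta_{t+1}}{\lambda_{t+1}}\le e^{8\eta r_t^2-\eta\alpha/500}\,\frac{\Delta_t}{\lambda_t}+6\eta\alpha\theta\frac{r_t}{\lambda_t}.$$
Iterate from time $s$. The lemma follows from $\Delta_s\le3r_s$, $\;\eta\sum_t r_t^2\le1/720$, and $\eta\alpha\sum_{j\ge0}e^{-\eta\alpha j/500}\le C$. ∎

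### A.4 Proof of Corollary 3.2

By a Chernoff bound, all clusters have size at least $n/(2k)$ with probability $1-o(1)$. So we take $K=2k$.

If the means of $x_i$ and $x_j$ are at distance $s$, then $\|x_i-x_j\|^2=s^2+2\sqrt2\,sN+2Q$, where $N$ is standard normal and $Q\sim\chi_d^2$. By their tail bounds and a union bound, with probability $1-o(1)$ all pairs satisfy $|N|=O(\sqrt{\log n})$ and $|Q-d|\le\gamma d/3$. Here $\gamma=\Theta(\sqrt{\log n/d})$, and $\gamma\le1$.

Take $b_\ell=2d(1+\gamma/3)$. All squared distances within a cluster then lie in $[b_\ell/(1+\gamma),b_\ell]$. Squared distances between clusters are at least $2d(1-\gamma/3)+s^2/2$. With $\Lambda=\log(K\log n)$, this is at least $(1+\gamma\Lambda)b_\ell$ once $s^2\ge8d\gamma\Lambda$, which the assumed separation ensures. Theorem 3.1(a) now applies. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Define
$$E_\beta(Y)=\beta\sum_{i\ne j}p_{ij}\log(1+\|y_i-y_j\|^2)+\log z.$$
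The update (1) is $Y^+=Y-\frac h4\nabla E_{\alpha_t}(Y)$. The function $E_\beta$ is nondecreasing in $\beta$, and $E_\alpha(Y^{(0)})\le\alpha$.

**Claim B.1.** *There is a constant $z_0>0$ such that $E_1(Y)\le\alpha$ implies $z\ge z_0$.*

*Proof.* Let $N=n(n-1)$, so that $p_{ij}\le15K/N$. Put $\kappa=1/(30K)$. Let $R$ be the smallest number such that at least $\kappa N$ ordered pairs $i\ne j$ are at distance at most $R$. Then $z\ge\kappa/(1+R^2)$, so it suffices to bound $R$.

Pairs at distance at least $R$ have total $p$-mass at least $1/2$. We also have $E_1=\sum p_{ij}\log(z/w_{ij})$, and the negative terms of this sum contribute at least $-\sum p_{ij}w_{ij}/z\ge-15K$. Hence
$$z(1+R^2)\le e^{2(\alpha+15K)}.\tag{11}$$

We next bound $zR^2$ from below, using that the embedding is planar. Let $N(r)$ count the ordered pairs at distance at most $r$, including those with $i=j$. For $0<r\le R$, tile the plane by squares $Q$ of side $r/2$, and let $n_Q$ be the number of points in $Q$. Then $N(r)\ge\sum_Qn_Q^2$. Each square is within distance $R$ of at most $49(R/r)^2$ squares. Using $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$, we obtain
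$$\kappa N\le N(R)\le49(R/r)^2N(r).$$

Suppose $R\ge2^J$ for a positive integer $J$, and put $s_j=2^{-j}R\ge1$ for $j\le J$. Summing a geometric series shows that $3w(u)\ge\sum_{j=1}^Js_j^{-2}\mathbf 1[\|u\|\le s_j]$. Therefore
$$3zR^2\ge\frac1N\sum_{j=1}^J4^j\big(N(s_j)-n\big)\ge\frac{\kappa J}{49}-\frac{2\cdot4^J}{n-1}.$$
For a large constant $J$ and large $n$, this contradicts (11). So $R<2^J$. ∎

We now show by induction that $E_{\alpha_t}(Y^{(t)})\le\alpha$. If this holds at time $t$, then $z\ge z_0$. Each point therefore moves by at most $\eta(8\alpha+1/z_0)\le0.1$. Since $\log w$ is 1-Lipschitz, $z\ge z_0/2$ on the segment from $Y^{(t)}$ to $Y^{(t+1)}$. On that segment,
$$\nabla^2E_{\alpha_t}[\xi,\xi]\le\sum_{i\ne j}\Big(2\alpha p_{ij}+\frac2{zN}\Big)\|\xi_i-\xi_j\|^2\le\frac Cn\|\xi\|^2.$$
Here we dropped the nonpositive term $-(Dz[\xi]/z)^2$. For $h\le cn$, Taylor's theorem shows that the step does not increase $E_{\alpha_t}$. Since $\alpha_{t+1}\le\alpha_t$, the induction is complete.

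It follows that $z\ge z_0$ and $\sum p_{ij}l_{ij}\le\alpha-\log z_0$ at all times, where $l_{ij}=\log(1+\|y_i-y_j\|^2)$. Put $S_i=\sum_{j\in\mathcal N_i}l_{ij}$. Lemma 2.1(ii) gives $\sum_iS_i\le Cn^2$.

For $i,i'\in\mathcal C_\ell$, average the inequality $l_{ii'}\le\log2+l_{ij}+l_{i'j}$ over $j\in\mathcal N_i\cap\mathcal N_{i'}$. This gives $l_{ii'}\le\log2+50(S_i+S_{i'})/n_\ell$. Averaging over $i,i'$ proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Fix a cluster $\mathcal C_\ell$. In this proof all sums and averages run over this cluster. Put
$$u_i=y_i-\mu_\ell,\qquad R=\max_i\|u_i\|,\qquad M_p=\operatorname{avg}_i\|u_i\|^p.$$
The forces within the cluster sum to zero, so
$$u_i^+=u_i+\eta(f_i+v_i),\qquad f_i=\sum_j\Big(\alpha_tP_{ij}w_{ij}-\frac{w_{ij}^2}{nz}\Big)(u_j-u_i).$$
Here $v_i$ is the force from the other clusters minus its average. Lemma 4.2 gives $\|f_i\|\le C$. We prove two one-step estimates under the assumption
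$$\max_i\|v_i\|\le(1+R)^{-3}.\tag{12}$$

**Claim B.2.** *Under (12), $M_4^+\le M_4+\eta(C-M_2/2)$.*

*Proof.* Taylor's theorem and (12) give
$$M_4^+\le M_4+4\eta\operatorname{avg}_i\|u_i\|^2\langle u_i,f_i\rangle+4\eta+C\eta^2(M_2+1).\tag{13}$$
For vectors $u,v$, we have the identity
$$\big\langle\|u\|^2u-\|v\|^2v,\ u-v\big\rangle=\tfrac12(\|u\|^2+\|v\|^2)\|u-v\|^2+\tfrac12(\|u\|^2-\|v\|^2)^2.$$
The right side lies between $\frac12$ and $\frac32$ times $(\|u\|^2+\|v\|^2)\|u-v\|^2$.

Let $\omega_i=\operatorname{avg}_jw_{ij}$. Symmetrize in $i,j$, and use $\alpha_t\ge1$ and $w_{ij}\|u_i-u_j\|^2=1-w_{ij}$. This gives
$$\begin{aligned}4\operatorname{avg}_i\|u_i\|^2\langle u_i,f_i\rangle&\le-2\operatorname{avg}_i\|u_i\|^2\sum_j\Big(P_{ij}(1-w_{ij})-\frac{3w_{ij}}{nz}\Big)\\&\le-M_2+C\operatorname{avg}_i\|u_i\|^2\omega_i.\end{aligned}\tag{14}$$
The second line uses $\sum_jP_{ij}\ge0.53-\theta\ge\frac12$, $\;P_{ij}\le15/n_\ell$, and $z\ge z_0$.

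Fix $\kappa\in(0,\frac12)$. By Lemma 4.2 and Markov's inequality, there are a point $y_*$ and a constant $b=b(\kappa)\ge\kappa^{-1/2}$ such that all but a $\kappa$ fraction of the cluster lies within distance $b$ of $y_*$. Call this part the core.

Since $\sum_iu_i=0$, Cauchy–Schwarz on the points outside the core shows that the mean of $u_i$ over the core has norm at most $2\sqrt{\kappa M_2}$. There are now two cases:

- If $\|y_i-y_*\|\le2b$, then $\|u_i\|\le3b+2\sqrt{\kappa M_2}$.
- If $\|y_i-y_*\|>2b$, then $\omega_i\le\kappa+b^{-2}\le2\kappa$.

Thus $\operatorname{avg}_i\|u_i\|^2\omega_i\le10\kappa M_2+18b^2$. Substitute this into (14) and (13), and take $\kappa$ and $\eta$ small. ∎

**Claim B.3.** *Under (12), $(R^+)^3\le R^3+\eta\big(C_2(M_2+1)-R/110\big)$ for a constant $C_2$.*

*Proof.* For $R\le2$, this follows from $R^+\le R+C\eta$. For $R>2$, we show that
$$R^+\le R+\eta\beta,\qquad\beta=-\frac1{110R}+\frac{C(M_2+1)}{R^2}.\tag{15}$$
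A point with $\|u_i\|\le R/2$ has $\|u_i^+\|\le R/2+C\eta\le R-\eta$, so it satisfies this bound.

Now let $\|u_i\|>R/2$. Call $j$ *inner* if $\|u_j\|\le R/4$. All but a $16M_2/R^2$ fraction of the cluster is inner. For $j\in\mathcal N_i$, we have $W_{ij}\ge\eta/(40n_\ell R^2)$. Hence
$$\Big\|\sum_jW_{ij}u_j\Big\|\le R-\Big(\frac12-\frac{16M_2}{R^2}\Big)\frac\eta{40R^2}\cdot\frac{3R}4.$$
Inner points are at distance at least $R/4$ from $u_i$. By (2), the repulsion on $i$ from its own cluster therefore has norm at most $z_0^{-1}(64R^{-3}+16M_2R^{-2})$. Together with (12), these estimates prove (15).

Since $M_2\le R^2$, we have $|\beta|\le C$. For small $\eta$, it follows that $(R+\eta\beta)^3-R^3=s\eta\beta R^2$ for some $s\in[1,4]$. This proves the claim. ∎

Let $V=R^3+2C_2M_4$. When the two claims are combined, the $M_2$ terms cancel:
$$V^+\le V+\eta(C_3-R/110)$$
for a constant $C_3\ge1$. Put $R_0=110C_3$ and $V_0=R_0^3+2C_2R_0^4+C_3$. If $R\ge R_0$, then $V^+\le V$. If $R<R_0$, then $V^+\le V_0$. Thus, under (12), the inequality $V\le V_0$ is preserved. It holds for every cluster at time $T_1$.

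Set $B=2V_0^{1/3}$. If $V\le V_0$ for every cluster, then $\Delta\le B$. If also $\delta\ge D_1\ge4B$, then (2) gives $\|v_i\|\le C(D_1^{-3}+\theta)$. This implies (12) when $D_1$ and $n$ are large. The lemma follows by induction on time. ∎

### B.3 Proof of Lemma 4.4

Average the update over $\mathcal C_\ell$. The forces within the cluster cancel. In the remaining repulsion, replace each $y_i-y_j$ by the corresponding difference of centroids. This changes the argument of $g$ by at most $2\Delta$, and produces $G(\mu_\ell)/z$. The attraction from other clusters has total weight at most $\alpha\theta$.

The first bound on $\bar e$ follows because $g$ is 1-Lipschitz and $\|a\|\le1$. If $\delta\ge4\Delta$, then all the arguments involved have norm at least $\delta/2$, and (2) gives the second bound.

Let $\bar G=\max_\ell\|G(\mu_\ell)\|$. We show that $\bar G\ge\Gamma/K^2$. Take a pair $\ell,\ell'$ attaining $\Gamma$, which we may assume is positive. Let $u$ be the unit vector along $\mu_\ell-\mu_{\ell'}$, and let $S=\{j\in[k]:\langle\mu_j,u\rangle\ge\langle\mu_\ell,u\rangle\}$. Then
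$$\bar G\ge\sum_{j\in S}\nu_j\langle G(\mu_j),u\rangle=\sum_{j\in S,\ j'\notin S}\nu_j\nu_{j'}\langle g(\mu_j-\mu_{j'}),u\rangle\ge\Gamma/K^2,$$
because every term of the last sum is nonnegative and the pair $(\ell,\ell')$ occurs in it.

Finally, $\nabla_{\mu_\ell}\Phi=-2\nu_\ell G(\mu_\ell)$, and $\Phi$ has bounded Hessian. Therefore
$$\Phi^+-\Phi\le-\frac\eta z\big(\bar G^2/K-\bar e^2\big)+C\Big(\frac\eta z\Big)^2(\bar G+\bar e)^2.$$
Since $z_0\le z\le1$ and $\eta$ is small, this gives (8). ∎

### B.4 Proof of Lemma 4.5

Consider the window of times $t\ge s$ with $\eta(t-s)\le\sqrt{\log n}$. By (3) and (4),
$$\Delta^+\le(1+\eta/z_0)\Delta+2\eta\alpha\theta.$$
So $\Delta$ and $\bar e$ are at most $n^{-c_1/2}$ throughout the window.

Call an iteration *mixed* if some two centroids are at a distance in $[1/D,D]$. At a mixed iteration, $\Gamma$ is at least a positive constant depending on $D$. Sum (8) over the window and use $0\le\Phi\le1$. This shows that the window contains at most $S/\eta$ mixed iterations, for a constant $S$ depending on $D$.

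Consider an iteration in the window with $\log^{-3}n\le\delta\le D$. Then $\bar e=o(\delta)$. Since $G$ is 1-Lipschitz, Lemma 4.4 gives
$$\delta^+\ge(1-2\eta/z_0)\delta.\tag{16}$$

Suppose the iteration is not mixed, so that $\delta<1/D$. Take any two centroids at distance less than $1/D$. Each centroid is either within $2/D$ of every point of the segment joining them, or at distance at least $D/2$ from the whole segment. For large $D$, the first kind contributes $Dg\succeq I/2$, with total weight at least $1/K$. The second kind contributes $\|Dg\|\le48/D^4$. Thus $DG\succeq I/(4K)$ on the segment.

The distance between these two centroids is therefore multiplied by at least $1+\eta/(4K)$, up to an additive error of $2\eta\bar e/z_0$. Pairs at distance more than $D$ remain at distance more than $D-1>2\delta$. Hence
$$\delta^+\ge\big(1+\eta/(8K)\big)\delta.\tag{17}$$

By (16), (17) and induction, up to the first time in the window at which $\delta>D$ we have
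$$\delta_t\ge e^{-CS+c\eta(t-s)}\log^{-2}n\ge\log^{-3}n.$$
The middle expression exceeds $D$ once $\eta(t-s)\ge C\log\log n$, and this happens inside the window. Take $T_1$ to be the first $t\ge s$ with $\delta_t>D$. ∎
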